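\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Hil}{\mathscr{H}}
\newcommand{\NB}{\mathcal{N}^{(B)}}

\title{Local spectral approximation of self-adjoint operators:\\
an elementary proof of Stroschein's integrated inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Stroschein's two-sided eigenvalue bounds for subspace
methods. The bounds concern $m$ eigenvalues of a self-adjoint, possibly unbounded
operator, approximated from $m$ trial vectors in its form domain through a
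perturbed Hermitian matrix problem. They assume a positive definite weight matrix
whose smallest eigenvalue exceeds the largest eigenvalue of its noise part.
For the $i$-th upper bound we choose one vector satisfying $i-1$ linear equations
and evaluate a quadratic form on it. The lower bound follows by a change of sign.
The hypotheses and constants are those of the original theorem, but the proof
needs no min-max principle, no Weyl inequality, no auxiliary eigenvalue problem
and no matrix-valued integral.
\end{abstract}

\section{Introduction}

Eigenvalues of operators on infinite-dimensional spaces are usually computed from
finitely many trial vectors. Two errors enter such a computation: the trial vectors
have components outside the targeted eigenspaces, and the matrix elements are
known only approximately. Perturbation bounds for definite matrix pairs, such as
those of Stewart~\cite{Stewart1979} and Nakatsukasa~\cite{Nakatsukasa2010},
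measure errors by matrix norms. They do not record where in the spectrum of the
operator the unwanted components lie.

Stroschein~\cite[Theorem~3.1]{Stroschein2025} proved bounds that retain this
information by integrating against an \emph{error measure}. They require neither
a spectral gap nor a bounded operator. The inequalities originate
in~\cite[Chapter~4]{Stroschein2024} and are applied to filter diagonalization
in~\cite{SCR2025}.

The proof in~\cite[Appendix~A]{Stroschein2025}, the simplest earlier one we know,
has four stages. Weyl's inequality and a rank argument first identify the target
eigenvalues with those of an auxiliary, noise-free matrix pair. The Rayleigh
quotients of the two pairs are then compared through the min-max and max-min
principles. A second use of Weyl's inequality separates a matrix-valued spectral
integral from the other errors. Finally, the resulting proposition is converted
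into the theorem by a trace estimate.

In this work we prove the same theorem from a single test vector for each bound.
The vector is chosen directly against the eigenvectors of the operator, so the
auxiliary pair and its rank argument are not needed. Once the vector is fixed,
every quantity is a scalar and the errors simply add. What remains is the
three-line estimate~\eqref{eq:chain}.

The tools are classical. Finding a test vector by counting dimensions is the idea
behind the theorems of Courant--Fischer, Weyl and Cauchy, as emphasized by
Parlett~\cite{Parlett1998} and by Ikebe, Inagaki and Miyamoto~\cite{Ikebe1987}.
Shifting a matrix problem by the eigenvalue under study is also a familiar
device; see, for example,~\cite{LiLi2005,LNTX2011}. The theorem, the error measure
and the splitting into signal and noise are Stroschein's. Our contribution is the
shorter route from that splitting to the theorem.

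Section~\ref{sec:descr} fixes the setting. Section~\ref{sec:ineq} states the
theorem and explains the argument, and Section~\ref{sec:concl} concludes. The
complete proof is in Appendix~\ref{sec:deriv}, together with related inequalities
that the same vector yields.

\section{Problem description and formalism}
\label{sec:descr}

We adopt the setting of~\cite[Section~2]{Stroschein2025}. Let $H$ be a self-adjoint
operator on a Hilbert space $\Hil$, with projection-valued measure
$P$~\cite[Chapter~VIII]{ReedSimon1980}. We do not assume that $H$ is bounded above
or below. For $u\in\Hil$ and Borel sets $I\subset\mathbb{R}$ put
\[
  \mu_u(I):=(u,P(I)u).
\]
The form domain $\mathcal{Q}(H)$ consists of the vectors $u$ with
$\int|\lambda|\,d\mu_u(\lambda)<\infty$.

The target is an $m$-dimensional \emph{spectral subspace} $\mathcal{E}$, that is,
the span of orthonormal eigenvectors $\varphi_1,\dots,\varphi_m$ of $H$. Their
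eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_m$. Given trial vectors
$v_1,\dots,v_m\in\mathcal{Q}(H)$, define maps from $\mathbb{C}^m$ to $\Hil$ by
\[
  Vx:=\sum_j x_jv_j,\qquad S:=P_{\mathcal{E}}V,\qquad N:=V-S,
\]
where $P_{\mathcal{E}}$ projects orthogonally onto $\mathcal{E}$. The maps $S$ and
$N$ are the \emph{signal} and the \emph{noise}, and the \emph{error measure} is
\[
  \varepsilon(I):=\Tr[N^\dagger P(I)N].
\]

The computed eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_m$ are those of
the problem $Ab=\tilde\lambda Bb$, written $[A,B]$, with
\[
  A=V^\dagger HV+\delta A,\qquad B=V^\dagger V+\delta B.
\]
Here $V^\dagger HV$ is the Hermitian matrix with quadratic form
$x\mapsto\int\lambda\,d\mu_{Vx}(\lambda)$. The perturbations $\delta A,\delta B$
are Hermitian $m\times m$ matrices, and the \emph{weight matrix} $B$ is assumed
positive definite throughout. Since $S$ and $N$ have orthogonal ranges,
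\begin{equation}\label{eq:B}
  B=S^\dagger S+\NB,\qquad \NB:=N^\dagger N+\delta B.
\end{equation}

\section{Spectral inequalities}
\label{sec:ineq}

For a Hermitian $m\times m$ matrix $M$ we write
$\lambda_1(M)\ge\dots\ge\lambda_m(M)$ for its eigenvalues. For $t\in\mathbb{R}$ set
\begin{align*}
  R_+(t)&:=\int_{\lambda>t}(\lambda-t)\,d\varepsilon(\lambda)
           +\max\{\lambda_1(\delta A-t\,\delta B),0\},\\
  R_-(t)&:=\int_{\lambda<t}(\lambda-t)\,d\varepsilon(\lambda)
           +\min\{\lambda_m(\delta A-t\,\delta B),0\}.
\end{align*}
Note that $R_-(t)\le0\le R_+(t)$.

\begin{theorem}[{Stroschein~\cite[Theorem~3.1]{Stroschein2025}}]\label{thm:main}
In the setting of Section~\ref{sec:descr}, suppose that
\begin{equation}\label{eq:cond}
  \gamma:=\lambda_m(B)-\lambda_1(\NB)>0.
\end{equation}
Then, for $i=1,\dots,m$,
\begin{equation}\label{eq:main}
  \frac{R_-(\tilde\lambda_i)}{\gamma}
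  \;\le\;\tilde\lambda_i-\lambda_i\;\le\;
  \frac{R_+(\tilde\lambda_i)}{\gamma}.
\end{equation}
\end{theorem}

The idea is to take a unit vector $x$ in the span of the first $i$ computed
eigenvectors whose signal $Sx$ is orthogonal to the first $i-1$ exact
eigenvectors. The quadratic form of $A-\tilde\lambda_iB$ is nonnegative at $x$,
while the signal contributes at most $(\lambda_i-\tilde\lambda_i)\|Sx\|^2$ to it.
The errors must make up the difference, and they contribute at most
$R_+(\tilde\lambda_i)$. The number $\gamma$ enters only as a lower bound for
$\|Sx\|^2$. Appendix~\ref{sec:proof} carries this out.

\begin{remark}
Textbook matrix theory~\cite[Chapter~4]{HornJohnson2013} suggests another route
to~\eqref{eq:main}. One shows that $S$ is invertible as a map to $\mathcal{E}$,
applies Sylvester's law of inertia to $A-\tilde\lambda_iB$, removes the noise by
Weyl's inequality, and undoes the congruence by $S$ with Ostrowski's theorem.
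Each of these three theorems rests on a dimension argument of its own. The proof
below uses none of them and counts dimensions once.
\end{remark}

\section{Conclusion and outlook}
\label{sec:concl}

Beyond the spectral theorem, Theorem~\ref{thm:main} depends only on the fact that
$i-1$ homogeneous linear equations in $i$ unknowns have a nonzero solution. In
particular, the test vector exists whether or not $S$ is invertible.
Appendix~\ref{sec:related} draws two consequences. The variant of the theorem
without condition~\eqref{eq:cond}, whose proof is sketched
in~\cite{Stroschein2025}, follows from the same vector. Under
condition~\eqref{eq:cond}, an interlacing form of the bounds also holds when
$\dim\mathcal{E}$ is finite but exceeds the number of trial vectors. The latter
may be useful together with the dimension detection
of~\cite[Section~4]{Stroschein2025}, which in general certifies only a lower bound
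on $\dim\mathcal{E}$.

\appendix

\section{Derivations}
\label{sec:deriv}

\subsection{Preliminaries}

We use two immediate consequences of the diagonalization of Hermitian matrices.
First, if $M$ is Hermitian and $\|x\|=1$, then
$\lambda_m(M)\le(x,Mx)\le\lambda_1(M)$; for positive semidefinite $M$ this gives
$(x,Mx)\le\Tr M$. Second, diagonalizing $B^{-1/2}AB^{-1/2}$ gives a basis
$b_1,\dots,b_m$ of $\mathbb{C}^m$ with $Ab_j=\tilde\lambda_jBb_j$ and
$(b_j,Bb_k)=\delta_{jk}$.

We also verify the splitting into signal and noise on the form domain. Each
$P(I)\varphi_j$ equals $\varphi_j$ or $0$, so $P(I)Sx$ lies in $\mathcal{E}$ and is
orthogonal to $Nx$. Hence $\mu_{Vx}=\mu_{Sx}+\mu_{Nx}$. In particular
$Nx\in\mathcal{Q}(H)$, and $R_\pm(t)$ are finite because
$\varepsilon=\sum_j\mu_{Ne_j}$ for the standard basis $e_1,\dots,e_m$.
Integrating $\lambda-t$ against $\mu_{Vx}$ gives, for all $x\in\mathbb{C}^m$ and
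$t\in\mathbb{R}$,
\begin{equation}\label{eq:split}
  (x,(A-tB)x)=(Sx,(H-t)Sx)+\int(\lambda-t)\,d\mu_{Nx}(\lambda)
              +(x,(\delta A-t\,\delta B)x).
\end{equation}

\subsection{Derivation of the spectral inequalities}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$. The $i-1$ linear equations $(\varphi_j,Sx)=0$, $j<i$, have a solution $x$
with $\|x\|=1$ in the $i$-dimensional space $\spn(b_1,\dots,b_i)$. Expanding $x$
in the $b_j$ with $j\le i$, and $Sx$ in the $\varphi_j$ with $j\ge i$, gives
\begin{equation}\label{eq:test}
  (x,Ax)\ge\tilde\lambda_i\,(x,Bx),\qquad (Sx,HSx)\le\lambda_i\|Sx\|^2.
\end{equation}
Since $\|x\|=1$, we also have
\begin{equation}\label{eq:unit}
  \mu_{Nx}(I)=(x,N^\dagger P(I)Nx)\le\varepsilon(I),\qquad
  \|Sx\|^2=(x,Bx)-(x,\NB x)\ge\gamma,
\end{equation}
by the trace bound and by~\eqref{eq:B}. With $t=\tilde\lambda_i$, it follows
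from~\eqref{eq:test} and~\eqref{eq:split} that
\begin{equation}\label{eq:chain}
\begin{aligned}
  (\tilde\lambda_i-\lambda_i)\|Sx\|^2
   &\le (x,(A-tB)x)-(Sx,(H-t)Sx)\\
   &=\int(\lambda-t)\,d\mu_{Nx}(\lambda)+(x,(\delta A-t\,\delta B)x)\\
   &\le R_+(t).
\end{aligned}
\end{equation}
The last step discards the region $\lambda\le t$ and uses
$\mu_{Nx}\le\varepsilon$ on the rest. As $R_+(t)\ge0$ and $\|Sx\|^2\ge\gamma>0$,
this proves the upper bound.

For the lower bound, replace $H,\delta A,A$ by their negatives. This leaves $B$
and $\gamma$ unchanged, reflects $\varepsilon$ about the origin, and negates and
reverses both lists of eigenvalues. The upper bound at index $m+1-i$ then reads
$\lambda_i-\tilde\lambda_i\le-R_-(\tilde\lambda_i)/\gamma$.
\end{proof}

\subsection{Related spectral inequalities}
\label{sec:related}

The following statements are by-products and are not needed for
Theorem~\ref{thm:main}. The first comes from shifting by the exact eigenvalue
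instead of the computed one.

\begin{theorem}[{Stroschein~\cite[Theorem~A.5]{Stroschein2025}}]\label{thm:other}
In the setting of Section~\ref{sec:descr}, and without
condition~\eqref{eq:cond}, we have for $i=1,\dots,m$
\[
  \frac{R_-(\lambda_i)}{\lambda_m(B)}
  \;\le\;\tilde\lambda_i-\lambda_i\;\le\;
  \frac{R_+(\lambda_i)}{\lambda_m(B)}.
\]
\end{theorem}

\begin{proof}
Choose $x$ as before and take $t=\lambda_i$. By~\eqref{eq:test},
\[
  (\tilde\lambda_i-\lambda_i)(x,Bx)\le(x,(A-tB)x)-(Sx,(H-t)Sx).
\]
The last two steps of~\eqref{eq:chain} hold for every real $t$ and do not
use~\eqref{eq:cond}. They bound the right-hand side by $R_+(\lambda_i)\ge0$.
Since $(x,Bx)\ge\lambda_m(B)>0$, the upper bound follows. The change of sign
gives the lower bound.
\end{proof}

The second statement allows the target to have more dimensions than there are
trial vectors.

\begin{proposition}\label{prop:interlace}
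Keep the setting of Section~\ref{sec:descr} with $m$ trial vectors, but let
$\mathcal{E}$ have any finite dimension $n$, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$. If~\eqref{eq:cond} holds, then $m\le n$ and
\[
  \lambda_{i+n-m}+\frac{R_-(\tilde\lambda_i)}{\gamma}
  \;\le\;\tilde\lambda_i\;\le\;
  \lambda_i+\frac{R_+(\tilde\lambda_i)}{\gamma},
  \qquad i=1,\dots,m.
\]
\end{proposition}

\begin{proof}
The estimates~\eqref{eq:unit} hold for every unit vector, so
$S\colon\mathbb{C}^m\to\mathcal{E}$ is injective and $m\le n$. The proof of the
upper bound in Theorem~\ref{thm:main} applies word for word. After the change of
sign, the target eigenvalue with index $m+1-i$ is $-\lambda_{i+n-m}$, which gives
the lower bound.
\end{proof}

\begin{remark}
The intermediate bounds of~\cite[Proposition~A.3]{Stroschein2025} are recovered as
well. Let $K$ be the positive semidefinite matrix with quadratic form
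$x\mapsto\int_{\lambda>t}(\lambda-t)\,d\mu_{Nx}(\lambda)$. In the last step
of~\eqref{eq:chain}, the integral is at most $(x,Kx)\le\lambda_1(K)$. Thus
$\lambda_1(K)$ may replace the integral in $R_+(t)$, and the change of sign gives
the corresponding lower bound.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Stewart1979}
G.~W. Stewart.
Perturbation bounds for the definite generalized eigenvalue problem.
\emph{Linear Algebra Appl.}, 23:69--85, 1979.

\bibitem{Nakatsukasa2010}
Y.~Nakatsukasa.
Absolute and relative Weyl theorems for generalized eigenvalue problems.
\emph{Linear Algebra Appl.}, 432:242--248, 2010.

\bibitem{Stroschein2025}
T.~Stroschein.
Local spectral approximation of unbounded operators: non-asymptotic and unified
error quantification for subspace methods.
arXiv:2505.07513, 2025. Statements and numbering refer to the version with this
title.

\bibitem{Stroschein2024}
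T.~Stroschein.
\emph{Prolate Spheroidal Wave Functions and the Accuracy and Dimensionality of
Spectral Analysis}.
Master's thesis, ETH Zurich, 2024. arXiv:2409.16584.

\bibitem{SCR2025}
T.~Stroschein, D.~Castaldo, and M.~Reiher.
Ground and excited-state energies with analytic errors and short time evolution on
a quantum computer.
arXiv:2507.15148, 2025.

\bibitem{Parlett1998}
B.~N. Parlett.
\emph{The Symmetric Eigenvalue Problem}.
SIAM, Philadelphia, 1998.

\bibitem{Ikebe1987}
Y.~Ikebe, T.~Inagaki, and S.~Miyamoto.
The monotonicity theorem, Cauchy's interlace theorem, and the Courant--Fischer
theorem.
\emph{Amer. Math. Monthly}, 94:352--354, 1987.

\bibitem{LiLi2005}
C.-K. Li and R.-C. Li.
A note on eigenvalues of perturbed Hermitian matrices.
\emph{Linear Algebra Appl.}, 395:183--190, 2005.

\bibitem{LNTX2011}
R.-C. Li, Y.~Nakatsukasa, N.~Truhar, and S.~Xu.
Perturbation of partitioned Hermitian definite generalized eigenvalue problems.
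\emph{SIAM J. Matrix Anal. Appl.}, 32:642--663, 2011.

\bibitem{ReedSimon1980}
M.~Reed and B.~Simon.
\emph{Methods of Modern Mathematical Physics I: Functional Analysis}.
Academic Press, revised edition, 1980.

\bibitem{HornJohnson2013}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\end{thebibliography}

\end{document}
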